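# Tight Iteration Bounds for Resilient Aggregation Using Recentered 1-Mean Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with outliers gives fast aggregation rules for Byzantine machine learning. The rules CenterwO and MeanwO of Yi et al. select one of $n$ input vectors in $\mathbb R^d$ and average the $n-f$ inputs nearest to it. The standard way to improve such a cluster is to recenter at its average and repeat. We determine the worst-case length of this iteration. It is $(n/k)^{\Theta(k)}$ with $k=\min\{f,d\}$, for all $1\le f<n/2$ and $d\ge2$. For fixed $f$ and fixed even $d$, it is $\Theta(n^{\min\{f,d/2\}})$. In dimension $2f$, it is within a factor $2^{O(f)}$ of $\binom nf$, the number of subsets in exhaustive search. Byzantine workers can force $2^{\Omega(f)}$ steps on their own, for example against Gaussian honest updates in high dimension. Finally, the approximation ratio of MeanwO can remain near 2 for exponentially many steps and then fall to nearly 1.

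## 1 Introduction

In distributed machine learning (ML), a server combines update vectors from $n$ workers, of which up to $f$ may be Byzantine. A resilient aggregation rule must return a vector near the honest average without knowing which workers are honest.

One approach is to average the most concentrated set of $n-f$ inputs. MDA (El Mhamdi, Guerraoui, and Rouault 2018) and SMEA (Allouah et al. 2023b) search all $\binom nf$ candidates for it. Yi et al. (2024) showed that an approximately optimal cluster suffices for near-optimal diameter-based and variance-based guarantees. Their rules, CenterwO and MeanwO, try each input as a center and average the $n-f$ nearest neighbors of the best one. Both are 2-approximations and take $O(n^2d)$ time.

There is an obvious refinement: treat the output as a new center, select its $n-f$ nearest inputs, and average again. A step costs $O(nd)$, never increases the 1-mean cost, and preserves the guarantees of MeanwO. This paper asks what it costs to carry the refinement to its end, and what is lost by stopping sooner.

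**Related work.** The refinement is the location version of the concentration step for least trimmed squares (Rousseeuw and Van Driessen 2006). It is also the one-center case of $k$-means-- (Chawla and Gionis 2013). Nearest neighbor mixing (Allouah et al. 2023a) applies one such step to every input. Finite termination is classical, but we know of no earlier superlinear lower bound on the number of steps.

The closest results concern Lloyd's method without outliers. Its iteration count is at most $n^{O(kd)}$ for $k$ centers (Inaba, Katoh, and Imai 1994). Arthur and Vassilvitskii (2006) proved a lower bound of $2^{\Omega(\sqrt n)}$, and Vattani (2011) obtained $2^{\Omega(n)}$ in the plane. Both store a counter in a growing number of centers, so neither applies to a single center. Manthey et al. (2023) proved PLS-completeness with two clusters for a different method, that of Hartigan and Wong.

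Our construction borrows three ideas. Letting a large gadget reset smaller ones comes from Arthur and Vassilvitskii and from Vattani. Obtaining long transients from symmetric interactions at separated scales goes back to Goles and Olivos (1981). Placing groups of points in orthogonal planes follows the Lenz configuration (Erdős 1960).

**Main contributions.** We store a counter in the identities of the discarded inputs. A digit with arbitrarily many values uses only one outlier and two dimensions, which is why the lower bounds meet the counting upper bounds. With this counter we 1) determine the worst-case iteration count in terms of $n$, $f$ and $d$; 2) give a stalling attack that leaves the honest vectors untouched; 3) show that a factor of nearly 2 in cost can be gained only after exponentially many steps.

**Outline.** Section 2 defines the iteration. Section 3 presents the counter and the tight bounds. Section 4 treats the attack and early stopping, and Section 5 concludes. All proofs are in the appendix.

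## 2 Resilient Aggregation by Recentering

### 2.1 Problem Setup

The server receives $x_1,\dots,x_n\in\mathbb R^d$. Throughout, $1\le f<n/2$ and $h:=n-f$. For $S\subseteq[n]$, let $\overline x_S$ be the average of the inputs indexed by $S$. Let $K(c)$ index the $h$ inputs nearest to $c$, with ties broken by index. Our lower bounds do not depend on the tie-breaking rule.

**Definition 1 (Clustering costs with outliers).** The 1-mean and 1-center costs of $c\in\mathbb R^d$ are
$$\Phi(c):=\sum_{i\in K(c)}\|x_i-c\|^2,\qquad R(c):=\max_{i\in K(c)}\|x_i-c\|.$$
We write $\mathrm{OPT}:=\min_c\Phi(c)$.

**Lemma 1 (Yi et al. 2024, Lemma 1).** For every input, $\min_i\Phi(x_i)\le2\,\mathrm{OPT}$.

### 2.2 The Recentering Algorithm

> **Algorithm 1: Recentering**
>
> **Input:** $x_1,\dots,x_n$ and $f$.
>
> 1. Let $c_0$ be an input minimizing $\Phi$ (MeanwO start) or $R$ (CenterwO start).
> 2. For $t=1,2,\dots$, set $S_t=K(c_{t-1})$ and $c_t=\overline x_{S_t}$. Return $c_t$ as soon as $c_t=c_{t-1}$.

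MeanwO and CenterwO return $c_1$. Every step satisfies
$$\Phi(c_t)\le\sum_{i\in S_t}\|x_i-c_t\|^2=\Phi(c_{t-1})-h\|c_t-c_{t-1}\|^2,\tag{1}$$
so the algorithm terminates. With the MeanwO start, the middle term is at most $2\,\mathrm{OPT}$. The robustness proof for MeanwO uses nothing else about its cluster, so that proof covers every $c_t$ with $t\ge1$.

**Definition 2 (Length of a run).** The length of a run is the number of distinct clusters $S_t$ it visits. We write $\tau(n,f,d)$ for the maximum length over all inputs.

By (1), the number of steps exceeds the length by at most one. All our bounds on $\tau$ hold for each of the two starts.

## 3 A Framework for Iteration Lower Bounds

This section describes the counter and derives the worst-case length from it.

### 3.1 A Counter Made of Outliers

Fix integers $m,q\ge1$ and let $\ell=3q$. A *state* is a vector $a\in\{0,\dots,\ell\}^m$, whose least significant digit is $a_1$. States with all digits divisible by 3 represent numbers in base $q+1$.

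An increment takes three moves. If the lowest digit below $\ell$ has value $r$, the moves are
$$(\ell,\dots,\ell,r,*)\to(\ell,\dots,\ell,r+1,*)\to(\ell,\dots,\ell,r+2,*)\to(0,\dots,0,r+3,*),\tag{2}$$
where $*$ denotes the unchanged higher digits. Starting from $a^0=(0,\dots,0)$, we obtain distinct states $a^0,\dots,a^T$ with
$$T=3\big((q+1)^m-1\big),\qquad a^T=(\ell,\dots,\ell).$$
Set $a^{T+1}=a^T$.

Digit $j$ is represented by points $y_{j,0},\dots,y_{j,\ell}$, and has value $b$ when $y_{j,b}$ is the one discarded. Let $u_1,\dots,u_m,e_1,\dots,e_m$ be orthonormal.

**Lemma 2.** For all $m,q,h\ge1$ there are vectors $p_{j,b}\in\operatorname{span}\{u_i\}$ and $\beta_{j,b}\in\operatorname{span}\{e_i\}$ with the following properties. Define
$$y_{j,b}=e_j+\varepsilon p_{j,b}+\varepsilon^2\beta_{j,b},\qquad c(a)=\frac1h\sum_{j=1}^m\big(y_{j,0}-y_{j,a_j}\big).$$
For all sufficiently small $\varepsilon>0$ and all $0\le t\le T$:

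- i) the $m$ points $y_{j,a_j^{t+1}}$ are strictly farther from $c(a^t)$ than all the other points $y_{j,b}$;
- ii) $\|c(a^t)\|=O(\varepsilon)$, and $\|y_{j,b}-c(a^t)\|^2=1+O(\varepsilon^2)$ for all $j,b$;
- iii) $\langle c(a^t),u_m\rangle=-C\varepsilon a^t_m$, where $C>0$ depends only on $m,q,h$.

In our instances, $c(a)$ is the average of the inputs retained in state $a$. Part i) then says that one recentering step performs one move.

The three moves in (2) separate sensing from resetting. At value $r$, the digit is almost tied between $r$ and $r+1$, and the much smaller lower digits break the tie when they finish. It then advances unaided. At $r+2$, it displaces the center enough to reset the lower digits.

### 3.2 Analysis of the Iteration

**Theorem 1.** Let $1\le f<n/2$ and $d\ge2$. For every integer $1\le m\le\min\{f,d/2\}$,
$$\left\lceil\frac{n-f}{12m}\right\rceil^{m}\le\tau(n,f,d)\le\min\left\{\binom nf,\ \sum_{i=0}^{d+1}\binom ni\right\}.\tag{3}$$
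Moreover:

- i) for $n\ge48$ and $k=\min\{f,d\}$, we have $\log\tau(n,f,d)=\Theta\big(k\log(n/k)\big)$, with absolute constants;
- ii) for $d\ge2f$, we have $(24e)^{-f}\binom nf\le\tau(n,f,d)\le\binom nf$;
- iii) for fixed $f$ and $d$, with $d$ even or $d\ge2f$, we have $\tau(n,f,d)=\Theta\big(n^{\min\{f,d/2\}}\big)$.

**Remark 1.** ML models typically have $d\ge2f$. For fixed $f$, recentering can then visit a constant fraction of all subsets examined by MDA and SMEA. It can visit $\binom nf^{1-o(1)}$ subsets when $f=o(n)$, and $2^{\Omega(n)}$ when $f=\Theta(n)$. In the worst case, refining to convergence therefore gives up the speed that motivates CenterwO and MeanwO.

**Remark 2.** The instances behind (3) can be scaled to have integer coordinates of $O(m\log n)$ bits. Growing precision is necessary. For integer coordinates in $[-U,U]$, we have $\Phi(c_0)\le4hdU^2$, and by (1) each move of the center lowers $\Phi$ by at least $1/h$. The length is then at most $4h^2dU^2+1$.

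## 4 Stalling the Server

Theorem 1 chooses all $n$ inputs and runs the algorithm to exact convergence. We now relax each of these conditions.

### 4.1 The Stalling Attack

Suppose the $n-f$ honest vectors are given. As usual, the Byzantine workers see them before choosing their own.

**Theorem 2.** Let $30\le f<n/2$ and $d\ge n$.

- i) For any pairwise distinct honest vectors, there are $f$ Byzantine vectors such that recentering, started at a designated one of them, has length at least $2^{\lfloor f/30\rfloor}$.
- ii) Suppose all squared distances between honest vectors lie in $[D,1.2D]$ for some $D>0$. Then the attack can be chosen so that both starts of Algorithm 1 select the designated vector.

**Remark 3.** Part i) stalls a server that refines the cluster around every input and keeps the best result. Part ii) stalls Algorithm 1 itself. By chi-square concentration, its hypothesis holds with probability at least $1-n^2e^{-\Omega(d)}$ for independent honest vectors from a common spherical Gaussian. Noise in all inputs makes Lloyd's method polynomial in expectation (Arthur, Manthey, and Röglin 2009). Here, noise in the honest inputs gives no such protection.

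### 4.2 The Cost of Early Stopping

A server can cap the number of steps, or stop when the center barely moves. Either choice can forfeit almost the whole improvement that Lemma 1 leaves available.

**Theorem 3.** Let $0<\gamma\le1$ and $n\ge200/\gamma$. There are $f<n/2$ and $n$ inputs in $\mathbb R^n$ on which Algorithm 1 with the MeanwO start satisfies
$$\Phi(c_t)\ge(2-\gamma)\,\mathrm{OPT}\qquad\text{for all }t\le2^{\lfloor\gamma n/100\rfloor},$$
while its final output has cost at most $(1+\gamma)\,\mathrm{OPT}$. The movement of the center during these initial steps can be made arbitrarily small relative to $R(c_0)$.

## 5 Conclusion and Future Work

Recentering preserves the guarantees of MeanwO and can nearly halve its clustering cost. However, it can take almost as many steps as there are subsets, and Byzantine workers can force exponentially long runs. These are worst-case statements about this iteration in exact arithmetic. They do not exclude other algorithms with ratio below 2.

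Two cases of the exact exponent remain open. For fixed $f$ and fixed odd $d$ with $3\le d<2f$, our bounds are $\Omega(n^{(d-1)/2})$ and $O(n^{(d+1)/2})$. For fixed $d$ and $f=\Theta(n)$, they are $\Omega(n^{\lfloor d/2\rfloor})$ and $O(n^{d+1})$.

## Organization of the Appendix

Appendix A constructs the counter. Appendix B embeds it in a clustering instance and proves Theorem 1. Appendices C and D use the same embedding to prove Theorems 2 and 3.

## A Proof of the Properties of the Counter

*Proof of Lemma 2.* We define scores that are positive exactly on the next state, and then realize them as squared distances.

**Step 1: one digit.** Let $H(0)=0$. For $0\le b<\ell$, let $H(b+1)=H(b)$ if $3\mid b$, and $H(b+1)=H(b)+2$ otherwise. Put $G(r)=\frac12(H(r)+H(r+1))$ for $r<\ell$, and $G(\ell)=H(\ell)-1$. For $0\le r,b\le\ell$, define the integer
$$\psi(r,b)=-2(b-r)(b-r-1)+H(b)-G(r).$$
It satisfies
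$$\begin{aligned}
&\psi(r,r)=\psi(r,r+1)=0&&\text{if }3\mid r,\ r<\ell,\\
&\psi(r,r)=-1,\quad\psi(r,r+1)=1&&\text{if }3\nmid r,\\
&\psi(\ell,\ell)=1,\\
&\psi(r,b)\le-1&&\text{if }b\notin\{r,r+1\}.
\end{aligned}\tag{4}$$
The first three lines are immediate. For the last, if $b<r$ then $\psi(r,b)\le-4+1$. If $b=r+s$ with $s\ge2$, then $H(b)-G(r)\le2s-1$, so $\psi(r,b)\le1-2(s-1)^2\le-1$.

Let $\rho=4\ell^2$. Since $H(\ell)\le2\ell$ and $\ell\ge3$,
$$\psi(\ell,0)=1-2\ell(\ell+1)-H(\ell)\ge1-\rho.\tag{5}$$

**Step 2: coupling the digits.** Set $Q=3\rho$ and $L=Q^2$, and let
$$(\chi(b),\omega(b))=\begin{cases}(0,\,0)&b\equiv0\pmod 3,\\(1,\,-2\ell)&b\equiv1\pmod 3,\\(-\rho,\,\rho)&b\equiv2\pmod 3.\end{cases}$$
For a state $a$, define
$$\begin{aligned}
z_i(a)&=2a_i+\sum_{k>i}\chi(a_k),\\
\sigma_j(a)&=1+\sum_{1\le i<j}L^i\big(z_i(a)-2\ell\big),\\
A_{j,b}(a)&=\psi(a_j,b)+\sum_{k>j}\big(2b\,\chi(a_k)+\omega(a_k)\big),\\
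\phi_{j,b}(a)&=L^jA_{j,b}(a)+\big(\chi(b)-\tfrac12\big)\sigma_j(a).
\end{aligned}$$
We claim that, for $0\le t\le T$,
$$\phi_{j,b}(a^t)\ge\tfrac12\ \text{ if }b=a_j^{t+1},\qquad\phi_{j,b}(a^t)\le-\tfrac12\ \text{ otherwise}.\tag{6}$$
All scores lie in $\frac12\mathbb Z$, so it suffices to check strict signs.

Write $a=a^t$. At most one digit of $a$ is not divisible by 3, so $|z_i-2\ell|\le2\ell+\rho\le2\rho$. Hence $|\sigma_j|\le2\rho\sum_{i=0}^{j-1}L^i\le4\rho L^{j-1}$, and
$$\big|(\chi(b)-\tfrac12)\sigma_j\big|\le8\rho^2L^{j-1}<L^j.$$
Thus $\phi_{j,b}$ has the sign of the integer $A_{j,b}$ whenever $A_{j,b}\ne0$.

If $t=T$, then $A_{j,b}=\psi(\ell,b)$ and (6) follows from (4). Otherwise, let $j$ be the least index with $a_j<\ell$. By (2), every digit other than $a_j$ is divisible by 3. We check three groups of digits.

*Digits $i<j$.* Here $a_i=\ell$. According as $a_j\equiv0,1,2\pmod3$, the value $A_{i,b}$ is
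$$\psi(\ell,b),\qquad\psi(\ell,b)+2(b-\ell),\qquad\psi(\ell,b)+\rho(1-2b).$$
The first two expressions are positive at $b=\ell$ and negative elsewhere. The third is positive at $b=0$ by (5), and at most $1-\rho<0$ elsewhere. So these digits stay at $\ell$ for two moves and reset on the third.

*Digit $j$.* Here $A_{j,b}=\psi(a_j,b)$. By (4), the only signs left to check are those at $b=a_j$ and $b=a_j+1$ when $3\mid a_j$. In that case $z_i=2\ell$ for all $i<j$, so $\sigma_j=1$. Therefore $\phi_{j,a_j}=-\frac12$ and $\phi_{j,a_j+1}=\frac12$. The digit advances by one in every case.

*Digits $k>j$.* Here $A_{k,b}=\psi(a_k,b)$. By (4), the only signs left to check are those at $b=a_k$ and $b=a_k+1$ when $a_k<\ell$. The number $z_i-2\ell$ is at most $1$ for $i<j$, at most $-2$ for $i=j$, and at most $0$ for $i>j$. Hence
$$\sigma_k\le\sum_{i=0}^{j-1}L^i-2L^j<0.$$
Therefore $\phi_{k,a_k}=-\sigma_k/2>0$ and $\phi_{k,a_k+1}=\sigma_k/2<0$, and the digit stays. This proves (6).

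**Step 3: scores as inner products.** Define
$$p_{j,b}=2b\,Q^ju_j+\chi(b)\sum_{1\le i<j}Q^iu_i,\qquad P(a)=\sum_jp_{j,a_j}=\sum_iQ^iz_i(a)\,u_i.$$
Then $p_{j,0}=0$, and
$$\langle p_{j,b},P(a)\rangle=L^j\Big(4a_jb+2b\sum_{k>j}\chi(a_k)\Big)+\chi(b)\sum_{1\le i<j}L^iz_i(a).$$
Expanding $\psi$ gives $\phi_{j,b}(a)=\langle p_{j,b},P(a)\rangle+W_{j,b}+V_j(a)$, where
$$\begin{aligned}
W_{j,b}&=L^j\big(H(b)+2b-2b^2\big)+\chi(b)\Big(1-2\ell\sum_{1\le i<j}L^i\Big),\\
V_j(a)&=L^j\Big(-2a_j^2-2a_j-G(a_j)+\sum_{k>j}\omega(a_k)\Big)-\tfrac12\sigma_j(a).
\end{aligned}$$
Each $V_j$ is a sum of functions of single digits. So there are vectors $g_{i,r}\in\operatorname{span}\{e_1,\dots,e_m\}$, with $g_{i,0}=0$, such that $V_j(a)=V_j(a^0)+\langle e_j,\sum_ig_{i,a_i}\rangle$ for all $j$ and $a$. With $w_{j,b}=W_{j,b}+V_j(a^0)$, we obtain
$$\phi_{j,b}(a)=w_{j,b}+\langle p_{j,b},P(a)\rangle+\Big\langle e_j,\sum_ig_{i,a_i}\Big\rangle.\tag{7}$$

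**Step 4: scores as distances.** Put
$$s_{j,b}=\frac{w_{j,b}}h-\frac{\|p_{j,b}\|^2}2-\langle e_j,g_{j,b}\rangle,\qquad\beta_{j,b}=g_{j,b}+s_{j,b}(e_1+\dots+e_m).$$
This choice gives $\|p_{j,b}\|^2+2\langle e_j,\beta_{j,b}\rangle=2w_{j,b}/h$.

Let $B(a)=\sum_i(\beta_{i,a_i}-\beta_{i,0})$, so that $c(a)=-(\varepsilon P(a)+\varepsilon^2B(a))/h$. By orthogonality and (7),
$$\begin{aligned}
\|y_{j,b}-c(a)\|^2&=\varepsilon^2\Big\|p_{j,b}+\frac{P(a)}h\Big\|^2+\Big\|e_j+\varepsilon^2\Big(\beta_{j,b}+\frac{B(a)}h\Big)\Big\|^2\\
&=1+\varepsilon^2\Big(\frac2h\phi_{j,b}(a)+Z(a)\Big)+\varepsilon^4\Big\|\beta_{j,b}+\frac{B(a)}h\Big\|^2,
\end{aligned}\tag{8}$$
where $Z(a)=\|P(a)\|^2/h^2+\frac2h\sum_i(s_{i,a_i}-s_{i,0})$ does not depend on $(j,b)$.

There are finitely many states, so (6) and (8) give i) for small $\varepsilon$. Part ii) follows from (8) and the formula for $c(a)$. Since $z_m(a)=2a_m$, part iii) holds with $C=2Q^m/h$. ∎

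## B Proof of the Iteration Bounds

Assume $m\le f$ and $h>4m\ell$. The instance $X_\varepsilon$ consists of four multisets:

- the $m(\ell+1)$ *counter points* $y_{j,b}$;
- the $2m\ell$ *ballast points*, namely $2\ell$ copies of $-\frac1{2\ell}\sum_{b=1}^{\ell}y_{j,b}$ for each $j$;
- an *interior* $\mathcal I$ of $h-3m\ell$ points, which contains the origin and sums to zero;
- an *exterior* $\mathcal E$ of $f-m$ points.

We require $\mathcal I$ and $\mathcal E$ to be orthogonal to $e_1,\dots,e_m$. There are $n$ points in total.

Let $S(a)$ consist of all inputs except $\mathcal E$ and $y_{1,a_1},\dots,y_{m,a_m}$. It has $h$ elements, and the choice of ballast gives
$$\overline x_{S(a)}=c(a).\tag{9}$$

In the limiting instance $X_0$, the counter points lie at $e_j$ and the ballast points at $-e_j/2$. The values $\Phi(x_i)$ and $R(x_i)$ are continuous in the inputs. Strict inequalities between them in $X_0$ therefore persist for small $\varepsilon$.

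**Lemma 3.** Let $y$ be any counter or ballast point.

- i) In $X_0$, we have $\Phi(y)\ge\Phi(0)+\frac14$.
- ii) Suppose $\mathcal I$ and $\mathcal E$ do not depend on $\varepsilon$, with all norms below 1 in $\mathcal I$ and above 1 in $\mathcal E$. Then $R(y)>R(0)=1$ in $X_0$. For small $\varepsilon>0$, recentering on $X_\varepsilon$ from the origin has $S_t=S(a^t)$ for $1\le t\le T$.

*Proof.* i) In $X_0$, the only inputs having positive inner product with $y$ are its copies, of which there are at most $2\ell$. For any set $S$ of $h$ inputs,
$$\sum_{x\in S}\|x-y\|^2=\sum_{x\in S}\|x\|^2-2\sum_{x\in S}\langle x,y\rangle+h\|y\|^2\ge\Phi(0)+(h-4\ell)\|y\|^2.$$
The claim follows from $h-4\ell\ge1$ and $\|y\|\ge\frac12$.

ii) In $X_0$, exactly $h-m\ell$ inputs have norm below 1, and $h+m$ have norm at most 1. So $R(0)=1$.

Consider the inputs outside $\mathcal I$ within distance 1 of $y$. They are ballast points if $y$ is a ballast point, and copies of $y$ if $y$ is a counter point. In either case there are at most $2m\ell$ of them. Since $|\mathcal I|+2m\ell<h$, we get $R(y)>1$.

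As $\varepsilon\to0$, every $c(a)$ tends to the origin. So for small $\varepsilon$, the ballast and $\mathcal I$ are strictly nearer to $c(a^t)$ than all counter points, and $\mathcal E$ is strictly farther. The discarded inputs are then $\mathcal E$ and the $m$ farthest counter points. Lemma 2 gives $K(c(a^t))=S(a^{t+1})$. Induction using (9) and $c(a^0)=0$ completes the proof. ∎

*Proof of Theorem 1.*

**Lower bound in (3).** Let $q=\lceil h/(12m)\rceil-1$. The bound is trivial if $q=0$, so assume $q\ge1$. Then $4m\ell=12mq<h$.

Let $\mathcal I$ consist of copies of the origin, and $\mathcal E$ of copies of $nu_1$. The instance lies in $\mathbb R^{2m}\subseteq\mathbb R^d$. Since $|\mathcal E|<h$, the cluster of an exterior point in $X_0$ contains an input at distance at least $n$. Its two costs thus exceed $\Phi(0)\le h$ and $R(0)=1$, respectively.

By Lemma 3, both starts select the origin, and the run has length at least $T=3((q+1)^m-1)\ge(q+1)^m$.

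For the precision claimed in Remark 2, note that all coordinates of $p_{j,b}$ and $\beta_{j,b}$ are multiples of $1/(2h)$ of magnitude $n^{O(m)}$. The comparisons in (8) have margin at least $2\varepsilon^2/h$ and error $\varepsilon^4n^{O(m)}$. All other comparisons in this instance have at least a constant margin and error $\varepsilon n^{O(m)}$. So we may take $1/\varepsilon$ to be an integer of size $n^{O(m)}$ and clear denominators.

**Upper bound in (3).** There are only $\binom nf$ clusters. For the other bound, choose $\eta>0$ so small that, at every center $c$ of the run, the numbers $\|x_i-c\|^2+\eta i$ are distinct and the smallest $h$ of them are indexed by $K(c)$. For each such $c$ there is then $r\in\mathbb R$ for which
$$\|x_i\|^2+\eta i-2\langle x_i,c\rangle-r\tag{10}$$
is negative on $K(c)$ and positive elsewhere. Distinct clusters thus give distinct open cells of an arrangement of $n$ hyperplanes in the variables $(c,r)\in\mathbb R^{d+1}$. There are at most $\sum_{i=0}^{d+1}\binom ni$ such cells.

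**Part i).** The upper bound in (3) is at most $(en/f)^f$, and at most $(en/(d+1))^{d+1}$ if $d<f$. Since $n/k>2$, its logarithm is $O(k\log(n/k))$.

For the lower bound, take $m=\min\{f,\lfloor d/2\rfloor,\lfloor h/24\rfloor\}\ge1$. Then $k/48\le m\le k$ and $h/(12m)\ge\max\{2,n/(24k)\}$. So (3) gives $\log\tau=\Omega(k\log(n/k))$.

**Part ii).** Taking $m=f$ gives $\tau\ge(n/(24f))^f\ge(24e)^{-f}\binom nf$.

**Part iii).** Taking $m=\min\{f,\lfloor d/2\rfloor\}$ gives $\tau=\Omega(n^m)$.

For the upper bound we use a theorem of Clarkson and Shor (1989). For fixed $N$, a set of $n$ points in general position in $\mathbb R^N$ has $O(n^{\lfloor N/2\rfloor}f^{\lceil N/2\rceil})$ subsets of size at most $f$ that a hyperplane separates from the rest.

By (10), the complement of each visited cluster is strictly separable among the points $(x_i,\|x_i\|^2+\eta i)\in\mathbb R^{d+1}$. It remains so after a small perturbation into general position. Together with $\tau\le\binom nf$, this gives $\tau=O(n^{\min\{f,\lceil d/2\rceil\}})$. The two exponents agree when $d$ is even or $d\ge2f$. ∎

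## C Proof of the Stalling Attack

*Proof of Theorem 2.* Let $m=\lfloor f/30\rfloor$, $q=1$ and $s=h-9m-1$. Then $\ell=3$ and $h>30m$.

**Part i).** We first find a set $J$ of $s$ honest vectors, each strictly nearer to $\overline x_J$ than every honest vector outside $J$. Start with any $s$ honest vectors. While some $x\in J$ and honest $x'\notin J$ satisfy $\|x'-\overline x_J\|\le\|x-\overline x_J\|$, exchange them.

An exchange does not increase the sum of squared distances to the old mean, and it moves the mean by $(x'-x)/s$. It therefore lowers $\sum_{z\in J}\|z-\overline x_J\|^2$ by at least $\|x-x'\|^2/s>0$. So the process ends with a suitable $J$. Under the hypothesis of ii), the sum is initially at most $0.6sD$, so at most $s^2$ exchanges occur.

Translate and rescale so that $\overline x_J=0$, the vectors of $J$ have norm below 1, and the other honest vectors have norm above 1. By taking the unit length just above the largest norm in $J$, we also ensure
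$$\max_{x\in J}\|x\|^2>\frac{s-1}s.\tag{11}$$
The honest vectors now span at most $h-1$ dimensions. Since $d\ge n$, we can choose $u_1,\dots,u_m,e_1,\dots,e_m$ orthogonal to all of them.

The Byzantine workers send the $4m$ counter points, the $6m$ ballast points, the origin, and $f-10m-1$ copies of $Mu_1$ for a large $M$. This is an instance $X_\varepsilon$. Its interior is $J$ together with the origin. Its exterior consists of the other $9m+1$ honest vectors and the copies of $Mu_1$. By Lemma 3, the run from the origin has length at least $3(2^m-1)\ge2^m$.

**Part ii).** We show that, among the inputs of $X_0$, the origin uniquely minimizes both costs. Lemma 3 excludes the counter and ballast points. The point $Mu_1$ is excluded for large $M$, since it has fewer than $h$ copies.

It remains to exclude the honest vectors. Measure $D$ in the rescaled units. For $x\in J$,
$$\|x\|^2=\frac1s\sum_{z\in J}\|x-z\|^2-\frac1{2s^2}\sum_{z,z'\in J}\|z-z'\|^2\le\frac{s-1}s\cdot0.7D.$$
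With (11), this gives $D>10/7$.

Let $x$ be any honest vector. Apart from $x$ itself and $10m+1$ Byzantine points, every input is at squared distance at least $D$ from $x$. Hence $R(x)>1=R(0)$, and
$$\Phi(x)\ge\tfrac{10}7(h-10m-2)>h-1-\tfrac92m\ge\Phi(0).$$
The middle inequality is equivalent to $3h>68.5m+13$, which follows from $h>30m$. The last holds because $S(a^0)$ consists of the origin, $6m$ points of norm $\frac12$, and other points of norm at most 1. ∎

## D Proof of the Early-Stopping Bound

*Proof of Theorem 3.* Let $m=\lfloor\gamma n/100\rfloor\ge2$, $q=1$ and $f=\lfloor n/2\rfloor-3m$. Then
$$6m\le h-f\le6m+1,\qquad m/h\le\gamma/50.$$
All asymptotic notation below refers to $\varepsilon\to0$ with $n$ fixed. Put $\eta=\varepsilon^{3/2}$.

Let $\mathcal I$ consist of the origin and the $h-9m-1$ vertices of a regular simplex centered there. The vertices have squared norm $1-\eta$ and are orthogonal to all $u_j$ and $e_j$. Let $\mathcal E$ consist of the points
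$$\sqrt{\tfrac{1+\eta}2}\,(v_i-u_m),\qquad1\le i\le f-m,$$
where the $v_i$ are orthonormal and orthogonal to all directions used so far. Fewer than $n$ dimensions are needed.

**The start.** In $X_0$, every input other than the origin and the ballast has norm 1, so $\Phi(0)=h-1-\frac92m$. Each simplex vertex and each exterior point is at distance at least 1 from every other input, so its cost is at least $h-1$. Lemma 3 i) excludes the counter and ballast points. The MeanwO start is therefore the origin for small $\varepsilon$.

**The slow phase.** The top digit $a_m$ first becomes nonzero at time $t_*=3\cdot2^{m-1}-2\ge2^m$, when it equals 1. By Lemma 2, for $t\le t_*$ the squared distances from $c(a^t)$ are as follows.

| Inputs | Squared distance |
|---|---|
| origin and ballast | at most $\frac14+O(\varepsilon)$ |
| simplex vertices | $1-\eta+O(\varepsilon^2)$ |
| counter points | $1+O(\varepsilon^2)$ |
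| exterior points | $1+\eta-\sqrt{2(1+\eta)}\,C\varepsilon a_m^t+O(\varepsilon^2)$ |

For $t<t_*$, we have $a_m^t=0$ and $\varepsilon^2=o(\eta)$, so the rows are in strictly increasing order. Lemma 2 i) then gives $K(c(a^t))=S(a^{t+1})$. By (9) and induction, for all $t\le t_*$,
$$c_t=c(a^t)=O(\varepsilon),\qquad\Phi(c_t)=h-1-\tfrac92m+o(1)\ge h-6m.\tag{12}$$
Since $R(c_0)\to1$, this also proves the claim about the movement of the center.

**The drop.** At $t=t_*$, the exterior points have squared distance $1-\Theta(\varepsilon)$. Since $\eta=o(\varepsilon)$, they are nearer than all other inputs except the origin and the ballast. As $1+6m+(f-m)\le h$, all of $\mathcal E$ belongs to $S_{t_*+1}$.

Let $c^*=-u_m/\sqrt2$. Exterior points have squared distance $\frac12+o(1)$ from $c^*$, and all other inputs have squared distance at most $\frac32+o(1)$. The mean of a set minimizes its sum of squared distances. Hence, for small $\varepsilon$,
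$$\Phi(c_{t_*+1})\le\sum_{i\in S_{t_*+1}}\|x_i-c^*\|^2\le\frac h2+(h-f+m)+o(1)\le\frac h2+8m.\tag{13}$$
By (1), the final output satisfies the same bound.

**The ratios.** We have
$$\frac{h-6m}{h/2+8m}\ge2\cdot\frac{1-0.12\gamma}{1+0.32\gamma}\ge2(1-0.44\gamma).$$
By (13), $\mathrm{OPT}\le h/2+8m$. So (12) gives $\Phi(c_t)\ge(2-\gamma)\,\mathrm{OPT}$ for $t\le t_*$.

By Lemma 1 and (12) at $t=0$, we also have $\mathrm{OPT}\ge(h-6m)/2$. The final cost is therefore at most $\mathrm{OPT}/(1-0.44\gamma)\le(1+\gamma)\,\mathrm{OPT}$. ∎
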